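# Discounted Policy Improvement Can Destabilize a Multiclass Queueing Network for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one exact policy update from the random proportional policy in a Markovian multiclass queueing network, with the number of jobs as the cost. In one fixed network with two stations, six classes and load 0.8784, the greedy update based on the discounted advantage function is transient for every discount factor $\beta\in(0,1)$. So are updates penalized by total variation or Kullback–Leibler divergence, if the penalty coefficient is at most a small constant times $\beta/(1-\beta)$. For each mixing weight $\theta>0$, an eight-class network depending on $\theta$ gives the same failure for conservative policy iteration. Greedy updates from rollouts of length at most a small multiple of the number of jobs also fail in the six-class network. In every subcritical network, a sufficiently large multiple preserves stability. The clipped PPO objective is not covered.

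## 1 Introduction

Reinforcement learning (RL) has produced strong scheduling policies for multiclass queueing networks [7, 10]. The objective in these networks is the long-run average number of jobs. The algorithms, however, discount future costs when they compare actions, because discounting reduces variance. The resulting bias is usually treated as an error that a discount factor $\beta$ close to one will remove.

Gluzman [10] gives a justification for this practice. For finite state spaces, his Theorem 1 bounds the change in average cost by a surrogate built from the discounted advantage function, plus a total variation penalty. The penalty coefficient contains the factor $\beta/(1-\beta)$ and is hard to evaluate. In practice it is replaced by a heuristic limit on the step, as in TRPO [16] and PPO [17]. He also studies the stability of the random proportional policy, and asks for a stable algorithm that does not depend on a discount factor.

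In finite irreducible models the bias does vanish as $\beta\to1$; see Baxter and Bartlett [2]. There are also positive results in control. Bertsekas [3] explains, using linear-quadratic problems, how longer rollouts of a stable policy favor stability of the improved policy. De Brusse et al. [8] give conditions under which discounted policy iteration for deterministic systems becomes stabilizing after enough iterations.

For queueing models, the closest guarantees concern the undiscounted advantage function. Meyn [14] shows that average-cost policy iteration preserves stability. Dai and Gluzman [7] prove an improvement bound on countable state spaces, and then introduce discounting as an approximation. Grosof, Maguluri and Srikant [11] prove convergence of the undiscounted natural policy gradient method for generalized switches.

On the negative side, Flynn [9] separates discounted from average optimality in a countable-state example. The closest negative result is that of Chen and Meyn [6], who show that value iteration started from zero can perform poorly in queueing networks. We know of no earlier network in which an exact improvement step from a stable policy is proved to be transient for all discount factors.

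In this paper we construct such a network. All results concern one update from the random proportional policy $\pi$, with exact advantages and no function approximation. Our conclusions are as follows.

1. **No discount factor is safe.** In a fixed six-class network, the greedy update is transient for every $\beta\in(0,1)$. The undiscounted update in the same network has average cost below 14.45.
2. **A penalty of order $\beta/(1-\beta)$ is necessary.** In that network, penalized updates are transient when the coefficient is below a small multiple of $\beta/(1-\beta)$. For total variation this is the exact order needed for stability. An exact trust region update, with any fixed bound on the average divergence, is transient for all $\beta$ close enough to one.
3. **No mixing weight is safe for all networks.** For each $\theta>0$ there is a subcritical eight-class network in which the conservative update of [12] with weight $\theta$ is transient for every $\beta\in(0,1)$.
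4. **The required lookahead is linear in the state.** Greedy updates from rollouts of length at most $\delta|x|$ are transient in the six-class network, for some $\delta>0$. In every subcritical network, length $K(1+|x|)$ preserves stability, with $K$ depending on the network.

The unstable cycle in our examples is the one found by Kumar and Seidman [13] and by Rybko and Stolyar [15]. Our contribution is to show that policy improvement creates this cycle, whatever the discount factor.

## 2 Scheduling in multiclass queueing networks

We describe the main example first and then the general model.

### 2.1 The six-class network

Station 1 serves classes $1,2,3$ and station 2 serves classes $1',2',3'$. The network is symmetric under exchanging primed and unprimed classes. Arrivals are Poisson and service times are exponential.

| Class | External arrival rate | Service rate | After service |
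|---|---|---|---|
| $1$ | 4 | 100 | becomes $2'$ |
| $2$ | 0 | 5 | leaves with probability 0.04, otherwise becomes $3'$ |
| $3$ | 0 | 100 | leaves |

Table 1: Station 1 of the six-class network.

Most jobs follow the route $1\to2'\to3$ or its mirror image $1'\to2\to3'$. Each station has load $4(0.01+0.2+0.0096)=0.8784$.

### 2.2 General formulation

A network has $J$ classes and $L$ single-server stations. Station $l$ serves the set of classes $B_l$. Class $j$ has Poisson arrivals of rate $\lambda_j$ and exponential service times of mean $m_j=1/\mu_j$. After service, a class $j$ job becomes class $k$ with probability $u_{jk}$, where $k=0$ means that it leaves. We assume that the network is open, that the total arrival rates $\alpha_j$ are positive, and that the network is subcritical:
$$\rho_l=\sum_{j\in B_l}\alpha_jm_j<1\quad\text{for all } l.$$

For $x\in\mathbb Z_+^J$ write $g(x)=|x|=\sum_jx_j$ and $|x|_l=\sum_{j\in B_l}x_j$. Let $e_j$ be the unit vectors and put $e_0=0$.

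An action $a$ selects one nonempty class at every nonempty station. A policy $\sigma$ assigns a distribution $\sigma(\cdot|x)$ on actions to each state, and $\sigma_j(x)$ is the probability that class $j$ is selected. For $x_j\ge1$, define the *index* of class $j$ with respect to a function $f$ by
$$I_jf(x)=\mu_j\Big[f(x)-\sum_{k=0}^Ju_{jk}f(x-e_j+e_k)\Big].$$
Under $\sigma$, the state process $X(t)$ has generator
$$G_\sigma f(x)=\sum_j\lambda_j[f(x+e_j)-f(x)]-\sum_{j:\,x_j\ge1}\sigma_j(x)I_jf(x).\tag{2.1}$$
The uniformized chain used in [10] has kernel $\mathrm{Id}+G_\sigma/\nu$, where $\nu=\sum_j(\lambda_j+\mu_j)$.

The average cost is
$$\eta_\sigma=\sup_x\limsup_{T\to\infty}\frac1T\,\mathbb E_x\int_0^T|X(t)|\,dt.$$
We call $\sigma$ *stable* if $\eta_\sigma<\infty$, and *transient* if all states are transient. Under a transient policy, $|X(t)|\to\infty$ almost surely from every initial state.

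The *random proportional policy* $\pi$ selects class $j\in B_l$ with probability $\pi_j(x)=x_j/|x|_l$, independently across stations. Its generator is that of a processor sharing network. By [1], its stationary distribution and average cost are
$$\psi(x)=\prod_l\Big[(1-\rho_l)\,|x|_l!\prod_{j\in B_l}\frac{(\alpha_jm_j)^{x_j}}{x_j!}\Big],\qquad \eta_\pi=\sum_l\frac{\rho_l}{1-\rho_l}.\tag{2.2}$$
In the six-class network $\eta_\pi<14.45$. We write $P_t$ for the transition semigroup of $\pi$.

## 3 Policy improvement with a limited lookahead

### 3.1 Advantage functions and policy updates

We treat discounting and truncation together.

**Definition 1.** A *lookahead* assigns to each state $x$ a weight function $w_x\ge0$ on $[0,\infty)$, with $\int(1+t)w_x(t)\,dt<\infty$ and $H(x):=\int w_x(t)\,dt>0$. Its value and advantage functions are
$$v_x=\int_0^\infty w_x(t)P_tg\,dt,\qquad A(x,a)=(G_a-G_\pi)v_x(x).\tag{3.1}$$
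The lookahead is *$\delta$-short* if, for all but finitely many $x$,
$$\int_{\delta|x|}^\infty(1+t)w_x(t)\,dt\le\delta H(x).\tag{3.2}$$

By (2.1), $A(x,a)$ equals $-\sum_{j\in a}I_jv_x(x)$ plus a term that does not depend on $a$. There are two main examples.

- **Discounting.** Take $w_x(t)=e^{-\gamma t}$ with $\gamma=\nu(1-\beta)/\beta$. The discounted value function of the uniformized chain is
$$V_\pi^\beta=\big((1-\beta)\mathrm{Id}-\beta G_\pi/\nu\big)^{-1}g=(\nu/\beta)\,v_x.$$
Hence $A$ is exactly the discounted advantage function $A^\beta_\pi=(\beta/\nu)(G_a-G_\pi)V^\beta_\pi$ of [10]. This lookahead is $\delta$-short for every $\delta>0$, and
$$H(x)=H_\beta:=\frac{\beta}{\nu(1-\beta)}.$$
- **Rollouts of length $T(x)$.** Take $w_x=\mathbf 1_{[0,T(x)]}$, so that $H(x)=T(x)$. This lookahead is $\delta$-short if $T(x)\le\delta|x|$ for all large $x$.

Let $D(q,p)$ denote any one of $\mathrm{TV}(q,p)=\frac12\|q-p\|_1$, $\mathrm{KL}(q\|p)$ and $\mathrm{KL}(p\|q)$.

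**Definition 2.** Let $C(x)\ge0$. A policy $\sigma$ is a *$C$-step* if, at every state, $\sigma(\cdot|x)$ minimizes
$$\sum_aq(a)A(x,a)+C(x)\,D\big(q,\pi(\cdot|x)\big).\tag{3.3}$$
The minimum may be taken over all distributions $q$, or over those that are products across stations. When $C=0$ the penalty is omitted, and we call the step *greedy*.

Since $\psi$ has full support, for constant $C$ every minimizer of
$$\mathcal L(\sigma)+C\bar D(\sigma)\tag{3.4}$$
is a $C$-step, where
$$\mathcal L(\sigma)=\mathbb E_{x\sim\psi}\sum_a\sigma(a|x)A(x,a),\qquad \bar D(\sigma)=\mathbb E_{x\sim\psi}D\big(\sigma(\cdot|x),\pi(\cdot|x)\big).$$
With total variation, (3.4) is the objective of [10, Section 3.1] with a constant penalty coefficient. The two KL divergences give the natural policy gradient step and the KL-penalized form of TRPO and PPO.

### 3.2 Loss of stability

The proofs of the results in this section are in Section 6.3.

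**Theorem 1.** *For the six-class network there are constants $\delta,c>0$ with the following property. For every $\delta$-short lookahead, every $C$-step with $C(x)\le cH(x)$ for all but finitely many $x$ is transient. In particular:*

- *for every $\beta\in(0,1)$, every step based on $A_\pi^\beta$ with $0\le C\le cH_\beta$ is transient;*
- *every greedy step based on rollouts with $T(x)\le\delta|x|$ for all large $x$ is transient.*

The next statement locates the threshold for the penalty. It also treats a constraint in place of a penalty.

**Corollary 1.** *For the six-class network there is a constant $K$ such that the following hold for every $\beta\in(0,1)$, with $A=A_\pi^\beta$.*

*(a) If $D=\mathrm{TV}$ and $C\ge KH_\beta$, then every $C$-step is stable.*

*(b) If $r\ge K/H_\beta$, then every minimizer of $\mathcal L$ over all policies with $\bar D(\sigma)\le r$ is transient, for each of the three divergences.*

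So a trust region that preserves stability must shrink at least in proportion to $1-\beta$ as $\beta\to1$. One might instead bound the change at every state, as conservative policy iteration does. No such mixing weight works for all networks.

**Theorem 2.** *For every $\theta\in(0,1]$ there are a subcritical network with two stations and eight classes, and a constant $\delta>0$, with the following property. If $\sigma^{\mathrm g}$ is a greedy step for a $\delta$-short lookahead, then $(1-\theta')\pi+\theta'\sigma^{\mathrm g}$ is transient for every $\theta'\in[\theta,1]$. In particular, this holds for $A^\beta_\pi$ with every $\beta\in(0,1)$.*

### 3.3 Monotonic improvement with linear rollouts

The lower bound on the rollout length has the right order.

**Theorem 3.** *For every network of Section 2.2 there is a constant $K$ with the following property. Let $0<\varepsilon\le1$, and use rollouts of length*
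$$T(x)\ge K\big(1+|x|+\log(1/\varepsilon)\big).$$
*If $\sigma$ is a $C$-step, or a mixture of a $C$-step with $\pi$, then $\eta_\sigma\le\eta_\pi+\varepsilon$. If in addition $D=\mathrm{TV}$ and $C(x)\ge\varepsilon$ for all $x$, then $\eta_\sigma\le\eta_\pi$.*

The proof follows the Lyapunov argument of Meyn [14]. It also recovers his conclusion $\eta_\sigma\le\eta_\pi$ for the undiscounted advantage function. The cost of the greedy step in the six-class network is therefore infinite for all $\beta\in(0,1)$, and below 14.45 at $\beta=1$.

## 4 Analysis of the examples

The lemmas of this section are proved in Section 6.2.

### 4.1 The eight-class network

Given $\theta\in(0,1]$, put $M=10^{16}\theta^{-4}$. We make no attempt to optimize constants. Modify the six-class network symmetrically as follows.

- Add class 4 at station 1, with $\mu_4=M$ and $\lambda_4=(1-\theta/2)M$.
- A class 4 job leaves with probability $0.1/M$, becomes $3'$ with probability $4/M$, and otherwise becomes 3.
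- Set $\mu_3=M^2$ and $\lambda_1=4b$, where $b=1-\lambda_4\big(m_4+(1-0.1/M)m_3\big)$.

Here $b\in[\theta/4,\theta/2]$ is the capacity left over by the new jobs.

We treat the two networks together. For the six-class network, set $b=1$ and omit all terms involving classes 4 and $4'$. In both networks $\mu_3$ is the largest service rate, and the common load $\rho$ of the two stations satisfies
$$1-\rho=b\,(0.16-3.84\,m_3)\in[0.12\,b,\;0.16\,b].\tag{4.1}$$

### 4.2 How the advantage function ranks the classes

Suppose station 1 is crowded. Under $\pi$, a job that returns to station 1 waits there for a time proportional to the crowd. A short lookahead therefore sees only those departures that need no further visit to station 1. This undervalues class 1, since 96% of its jobs must return.

**Lemma 1.** *For either network there is a constant $K_0$ with the following property. Let $N=|x|_1\ge1$ and $0\le t\le N/(4\nu)$. Write $i_j=I_jP_tg(x)$ for the nonempty classes $j$, and put $\epsilon=K_0t/N$. Then there is $S=S(x,t)\in[0,1]$ such that*
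$$i_1\le4S+\epsilon,\qquad|i_4-0.1-4S|\le\epsilon,\qquad|i_2-0.2-4.8S|\le\epsilon,\qquad|i_3-\mu_3|\le\epsilon.$$
*Moreover, $|i_j|\le K_0$ for every nonempty class at either station.*

These estimates are uniform in the content of station 2. Integrating them over $t$ gives the ranking.

**Lemma 2.** *For either network and every $\kappa\in(0,1]$ there is $\delta>0$ with the following property. For every $\delta$-short lookahead and all but finitely many $x$ with $|x|_1\ge\kappa|x|$, the indices $I_jv_x(x)$ of the nonempty classes at station 1 decrease in the order $3,2,4,1$. Any two of them differ by at least $H(x)/20$.*

### 4.3 The unstable cycle

Class 1 supplies the slow work of station 2, so neglecting it makes station 2 lose capacity. To quantify this, define
$$Q=m_2x_2+m_3x_3+(m_4+u_{43}m_3)x_4,\qquad Z=Q+m_1x_1,$$
$$W=Q+(m_1+0.96\,m_3)x_1+m_2x_{1'}+0.96\,m_3x_{2'}+u_{43'}m_3x_{4'}.$$
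Thus $Z$ is the mean work that the jobs at station 1 need before they leave that station. The quantity $W$ is the total mean work that station 1 owes to all jobs present. Let $Q',Z',W'$ be the mirror images. Comparing coefficients gives
$$W\le Q+0.02\,x_1+20Z',\qquad W'\ge0.2\,x_1.\tag{4.2}$$

A *starting state of size $n$* is a state in which station 2 is empty, $W=n$ and $W'\le n/4$. For a process started there under any policy, put
$$T_n=\frac{n}{2(1-\rho)},\qquad\tau=T_n\wedge\inf\{t:Q(X(t))<n/10\}.$$

Let $\Omega_n$ be the event that, throughout $[0,3T_n]$, the number of transitions of each type differs from its compensator by at most $n^{3/4}$. All rates are at most $\nu$, so Doob's inequality gives $\mathbb P(\Omega_n^c)=O(n^{-1/2})$. On $\Omega_n$, the increment of a fixed linear function of $X$ over any subinterval equals its integrated drift up to $o(n)$. These error terms are uniform over policies and starting states.

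By (4.1) and (4.2), $X_1(0)\le1.25\,n$ and $12.5\,n\le\lambda_1T_n\le50n/3$. All coefficients of $Q$ are at most $1/5$. Also, $|X(t)|\le\mu_3n+\nu T_n+o(n)$ on $\Omega_n$ for $t\le T_n$. Hence there is $\kappa>0$, depending only on the network, such that on $\Omega_n$ and for large $n$,
$$X_1(t)\le18n\quad(t\le T_n),\qquad|X(t)|_1\ge\max\{n/2,\ \kappa|X(t)|\}\quad(t<\tau).\tag{4.3}$$

**Lemma 3.** *Let $\sigma$ be a policy for either network. Suppose that for all large $n$ and every starting state of size $n$,*
$$\int_0^\tau\sigma_1(X(t))\,dt\le10^{-5}n\quad\text{on }\Omega_n.\tag{4.4}$$
*Suppose that the mirror statement also holds. Then $\sigma$ is transient.*

## 5 Conclusion

In a queueing network, the bias from discounting cannot always be made harmless by taking $\beta$ close to one. Every fixed horizon is short compared with the waiting times in sufficiently large states, and those states decide stability. In our examples a single update leaves no stationary distribution, so the next surrogate of the form (3.4) is not even defined. For the update from $\pi$, a lookahead proportional to the number of jobs removes the problem, and no smaller order does so in every network.

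Our results concern exact updates. They do not cover the clipped objective of PPO, and they do not dispute the experiments in [7, 10]. When $\beta$ is close to one, a network started empty may take a very long time to reach the unstable region. Whether the clipped update admits an example of the same kind remains open.

## 6 Appendix

### 6.1 Convergence rate of the random proportional policy

**Lemma 4.** *For every network of Section 2.2 there are $\lambda_*,K>0$ such that*
$$\|P_tg-\eta_\pi\|_{L^2(\psi)}\le Ke^{-\lambda_*t},\qquad|P_tg(y)-\eta_\pi|\le e^{K(1+|y|)-\lambda_*t}.$$
*The function $h=\int_0^\infty(P_tg-\eta_\pi)\,dt$ is bounded below and satisfies $G_\pi h=\eta_\pi-g$.*

*Proof.* We use a standard route to a Poincaré inequality: comparison along paths, a discrete Hardy inequality and tensorization. From (2.2),
$$\psi(z+e_j)\mu_j\pi_j(z+e_j)=\alpha_j\psi(z),\qquad\alpha_jm_j\psi(z)\le\psi(z+e_j)\le(1+|z|)\psi(z).\tag{6.1}$$
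The operator $G_\pi$ is bounded on $L^2(\psi)$. Keeping only the service transitions in its Dirichlet form gives
$$\mathcal E(f):=-\langle f,G_\pi f\rangle_\psi\ge\frac12\sum_z\psi(z)\sum_{j\ge1,\,k\ge0}\alpha_ju_{jk}\big(f(z+e_k)-f(z+e_j)\big)^2.$$
Every class has a path of positive routing probabilities to 0. Cauchy–Schwarz along these paths gives a constant $K'$ with
$$\sum_z\psi(z)\sum_j\big(f(z+e_j)-f(z)\big)^2\le K'\mathcal E(f).\tag{6.2}$$

Consider a single station $l$. Under $\psi$, its content has the law of $y_N$, where $\mathbb P(N=n)=(1-\rho_l)\rho_l^n$. Here $y_n$ is an independent random walk from 0 whose steps equal $e_j$ with probability $\alpha_jm_j/\rho_l$, $j\in B_l$. Put $s=\sqrt{\rho_l}$ and $d_i=f(y_{i+1})-f(y_i)$. By Cauchy–Schwarz,
$$\big(f(y_n)-f(0)\big)^2\le\frac s{1-s}\sum_{i<n}s^{i-n}d_i^2.$$
Averaging over $n$ gives
$$\operatorname{Var}f(y_N)\le\Big(\frac s{1-s}\Big)^2\sum_i(1-\rho_l)\rho_l^i\,\mathbb Ed_i^2\le\Big(\frac s{1-s}\Big)^2\,\mathbb E\sum_{j\in B_l}\big(f(y_N+e_j)-f(y_N)\big)^2.$$

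The stations are independent under $\psi$. The Efron–Stein inequality and (6.2) therefore give $\lambda_*\operatorname{Var}_\psi f\le\mathcal E(f)$ for some $\lambda_*>0$. Since $\frac d{dt}\operatorname{Var}_\psi P_tg=-2\mathcal E(P_tg)$, the first estimate follows. The second follows from the first, because (6.1) gives $\psi(y)\ge\psi(0)(\min_j\alpha_jm_j)^{|y|}$.

Integrating $\frac d{dt}P_tg=G_\pi P_tg$ gives $G_\pi h=\eta_\pi-g$. Finally, $g-\eta_\pi$ is positive outside the finite set $F=\{g\le\eta_\pi\}$. The strong Markov property at the hitting time of $F$ gives
$$h(x)\ge-\max_{y\in F}\int_0^\infty|P_tg(y)-\eta_\pi|\,dt.\qquad\square$$

We will use the following consequence for any policy $\sigma$ and constant $\eta$:
$$G_\sigma h\le\eta-g\ \text{ everywhere}\quad\Longrightarrow\quad\eta_\sigma\le\eta.\tag{6.3}$$
Indeed, Dynkin's formula, localized to finite sets, gives $\mathbb E_x\int_0^Tg(X(t))\,dt\le h(x)-\inf h+\eta T$.

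### 6.2 Proofs of the lemmas

*Proof of Lemma 1.* Constants in this proof depend only on the network. We construct the process under $\pi$, from different initial states, with common randomness.

- External arrivals are shared.
- Each class $j$ at station 1 has a Poisson clock of rate $\mu_j$. A ring carries a uniform mark $U$ and a destination drawn from $u_{j\cdot}$. The ring is *effective*, and moves one job, if $U<\pi_j(X(t-))$.
- Jobs at station 2 carry labels. There is one label for each initial job there, each external arrival there, and each station 1 ring with destination there. There is also a spare label $*$.
- When a label is created, we draw its route through station 2 and its destination afterwards. Each label has its own Poisson clock of rate $\mu_3$ with uniform marks. If the job is present in class $k$, a ring completes its service when $U<\mu_k/(\mu_3|X(t-)|_2)$.

The resulting process has generator $G_\pi$. We use the filtration generated by the arrivals, rings, marks and routes drawn so far.

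A *copy* of station 2 is a process driven by the label clocks. It is specified by an initial content and an adapted choice of which labels from station 1 to admit. It admits all external arrivals. The *status* of a label in a copy is "not admitted", its current class, or "finished". Let $d_t(Y,Y^+)$ be the number of labels whose status at time $t$ differs in the copies $Y$ and $Y^+$.

*Step 1: one extra job.* Say that $Y$ is *ahead* of $Y^+$ if every job present in $Y$ is present in $Y^+$, and is at least as far along its route in $Y$. This relation is preserved while the copies admit the same labels. Indeed, $Y$ holds no more jobs than $Y^+$. A job in the same class in both copies therefore completes in $Y$ whenever it completes in $Y^+$.

Suppose that at a stopping time $s$ the copies agree except for one extra job in $Y^+$, and that they admit the same labels afterwards. For each copy, sum the mean service times of all remaining station 2 stages of the jobs present. Let $\Lambda_t$ be this sum for $Y^+$ minus the sum for $Y$.

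Service decreases each sum at mean rate 1 while the copy is nonempty. Admissions cancel in $\Lambda$, and $Y^+$ is nonempty whenever $Y$ is. Thus $\Lambda$ is a supermartingale after time $s$.

Let $\Delta_t$ count the jobs present in $Y^+$ whose status in $Y$ is different. Each contributes at least $m_3$ to $\Lambda_t$, so
$$\mathbb E[\Delta_t;\,s\le t]\le\mu_3\,\mathbb E[\Lambda_s;\,s\le t].\tag{6.4}$$
Since $\Lambda_s\le1$ and $d_t\le1+\Delta_t$, we obtain, with $K_1=1+\mu_3$,
$$\mathbb E[d_t(Y,Y^+);\,s\le t]\le K_1\mathbb P(s\le t).\tag{6.5}$$

*Step 2: feedback through station 1.* Let $x_j\ge1$, $u_{jk}>0$ and $\hat x=x-e_j+e_k$. Let $X$ and $\hat X$ start from $x$ and $\hat x$, and let $Y$ and $\hat Y$ be their copies of station 2. If $j$ is at station 2, one initial label is omitted from $\hat Y$. If $k$ is at station 2, the added job has label $*$.

Let $\tilde Y$ be the copy that starts like $\hat Y$ and then admits the same labels as $Y$. At most two applications of (6.5) give
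$$\mathbb E\,d_t(Y,\tilde Y)\le2K_1.\tag{6.6}$$

Let $s_1<s_2<\cdots$ be the times of the station 1 rings that are effective in exactly one of $X$ and $\hat X$. Let $R_t$ count those up to time $t$, and put $\bar R(t)=\mathbb ER_t\le\nu t$. We interpolate one discrepancy at a time, as in path coupling [5].

Let $Y^{(i)}$ start like $\hat Y$, follow the admissions of $\hat Y$ through time $s_i$, and follow those of $Y$ afterwards. Put $Y^{(0)}=\tilde Y$. The copies $Y^{(i-1)}$ and $Y^{(i)}$ agree before $s_i$, differ by at most one job at $s_i$, and admit the same labels later. At time $t$, the copy $Y^{(R_t)}$ equals $\hat Y$. Summing (6.5) over $i$ gives
$$\mathbb E\,d_t(\tilde Y,\hat Y)\le K_1\bar R(t).\tag{6.7}$$

Let $\xi_t$ be the $\ell^1$ distance between the station 1 vectors of $X(t)$ and $\hat X(t)$. Destinations are attached to rings and labels, so $\xi_t\le2+2R_t+d_t(Y,\hat Y)$. Hence
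$$\mathbb E\xi_t\le(2+2K_1)(1+\bar R(t)).$$
The intensity of $R$ is
$$\sum_{i\in B_1}\mu_i\big|\pi_i(X(t))-\pi_i(\hat X(t))\big|\le\frac{4\mu_3\xi_t}N+2\mu_3\mathbf 1\{|X(t)|_1<N/2\}.$$
Here we used $\big\|y/|y|-z/|z|\big\|_1\le2\|y-z\|_1/|y|$, with $z/|z|=0$ if $z=0$.

For $t\le N/(4\nu)$, the number of station 1 rings is Poisson with mean at most $N/4$. Chebyshev's inequality gives $\mathbb P(|X(t)|_1<N/2)\le4/N$. It follows that
$$\bar R(t)\le\frac{K_2}N\int_0^t(1+\bar R(s))\,ds$$
for a constant $K_2$. By Gronwall's inequality, $\bar R(t)=O(t/N)$ for $t\le N/(4\nu)$.

*Step 3: counting departures.* Let $\mathrm{ex}(Y)$ be the number of jobs that leave the network directly from the copy $Y$ by time $t$. The numbers of jobs that leave directly from station 1 in $X$ and $\hat X$ differ by at most $R_t$. By (6.7),
$$P_tg(x)-P_tg(\hat x)=\mathbf 1\{k=0\}+\mathbb E\big[\mathrm{ex}(\tilde Y)-\mathrm{ex}(Y)\big]+O(t/N).\tag{6.8}$$
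Together with (6.6), this proves that all $|i_j|$ are bounded by a constant.

Now let $j$ be at station 1. If $k=0$ or $k$ is at station 1, then $\tilde Y=Y$. Otherwise $k\in\{2',3'\}$. Let $\tilde Y^k$ be the copy with the extra job $*$ in class $k$, using the same clock for $*$ in both cases. These two copies do not depend on $j$, and $Y$ is ahead of both.

Let $\phi_k$ be the probability that $*$ has finished in $\tilde Y^k$ by time $t$. Let $\chi_k$ be the expected number of other labels counted in $\mathrm{ex}(Y)$ but not in $\mathrm{ex}(\tilde Y^k)$. The destination of $*$ does not affect these copies, because their admissions come from $X$. The expectation in (6.8) therefore equals
$$0.04\,\phi_{2'}-\chi_{2'}\quad\text{if }k=2',\qquad S:=\phi_{3'}-\chi_{3'}\quad\text{if }k=3'.$$

Clearly $S\le1$. Applying (6.4) with $\Lambda_0=m_3$ gives $(1-\phi_{3'})+\chi_{3'}\le1$, so $S\ge0$.

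In both copies $*$ has a single stage at station 2, and $\mu_2\le\mu_3$. The argument of Step 1 thus shows that $\tilde Y^{3'}$ stays ahead of $\tilde Y^{2'}$. Hence $\phi_{2'}\le\phi_{3'}$ and $\chi_{2'}\ge\chi_{3'}\ge0$. Up to errors $O(t/N)$, we obtain
$$i_1=4\phi_{2'}-100\chi_{2'}\le4S,\qquad i_4=0.1+4S,\qquad i_2=5(0.04+0.96S),\qquad i_3=\mu_3.\qquad\square$$

*Proof of Lemma 2.* From any state, the expected number of departures by time $t$ lies in $[0,\nu t]$. Therefore
$$|I_jP_tg(x)|\le\mu_3(1+\nu t)\quad\text{for all }t\ge0.\tag{6.9}$$

Take $\delta\le\kappa/(4\nu)$. Let $j$ and $k$ be nonempty classes, with $j$ before $k$ in the order $3,2,4,1$. For $t\le\delta|x|$, Lemma 1 gives $i_j-i_k\ge0.1-2K_0\delta/\kappa$, which is positive for small $\delta$. By (3.2), these times carry weight at least $(1-\delta)H(x)$. Using (6.9) and (3.2) for the remaining times, we get
$$I_jv_x(x)-I_kv_x(x)\ge\Big[\big(0.1-2K_0\delta/\kappa\big)(1-\delta)-2\mu_3\nu\delta\Big]H(x).$$
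For small $\delta$ the bracket is at least $1/20$. $\square$

*Proof of Lemma 3.* Start from a starting state of large size $n$, and work on $\Omega_n$.

*Station 2 holds little work.* While station 2 is nonempty, the drift of $Z'$ is
$$\lambda_1m_1+\lambda_4(m_4+u_{43}m_3)+(4.8\sigma_2+4\sigma_4)m_3-1+20\sigma_1.$$
The terms other than $20\sigma_1$ sum to at most $0.04b+(1-b)+5m_3-1\le0$. Station 2 is empty at time 0. Looking back to the last time it was empty and using (4.4), we find
$$Z'(X(\tau))\le2\cdot10^{-4}n+o(n).$$

*Class 1 accumulates.* The drift of $W$ is $\rho-\mathbf 1\{|x|_1>0\}$, and similarly for $W'$. Station 1 is nonempty before $\tau$, so
$$W(X(\tau))=n-(1-\rho)\tau+o(n)\ge n/2-o(n).$$
By (4.2) and (4.3),
$$Q(X(\tau))\ge(0.5-0.36-0.004)\,n-o(n)>n/10.$$
Hence $\tau=T_n$. By (4.4), at most $10^{-3}n+o(n)$ class 1 jobs have been served by this time. At least $12.5\,n-o(n)$ have arrived. Thus
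$$W(X(T_n))=n/2+o(n),\qquad W'(X(T_n))\ge2.49\,n.$$

*The stations exchange roles.* Let $\zeta$ be the first time after $T_n$ at which station 1 is empty. Until $\zeta\wedge3T_n$ we have $W(X(t))=n-(1-\rho)t+o(n)$. Since $W\ge0$, this forces $\zeta<3T_n$.

On $[T_n,\zeta)$ the drift of $W'-W$ is nonnegative. So $W'-W\ge1.98\,n$ throughout $[T_n,\zeta]$, while $W(X(\zeta))\le0.51\,n$. Therefore $X(\zeta)$ is the mirror image of a starting state of size at least $1.9\,n$. The network is never empty on $[0,\zeta]$.

*Iteration.* Apply the strong Markov property at the end of each such cycle. The probability that some cycle fails is at most $\sum_{i\ge0}O\big((1.9^in)^{-1/2}\big)$, which is below $1/2$ for large $n$. Each cycle lasts at least $T_n$. Hence the network never empties, with probability at least $1/2$.

The state $ke_2$ is a starting state of size $k/5$. Every policy reaches it from 0 with positive probability: it suffices that $k$ class $1'$ jobs arrive and are served one at a time, with no other transitions. So the state 0 is transient. Every state leads to 0, because the network is open and the policy does not idle. Hence all states are transient. $\square$

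### 6.3 Proofs of the theorems

For Theorems 1 and 2, take $\kappa$ from (4.3) and then $\delta$ from Lemma 2. On $\Omega_n$ and for large $n$, the ranking in Lemma 2 holds at every state visited before $\tau$. It remains to verify (4.4). The mirror statement has the same proof.

*Proof of Theorem 1.* Take $c=10^{-8}$. Here $T_n\le5n$, so it suffices to show $\sigma_1(x)\le2\cdot10^{-6}$ at every state $x$ visited before $\tau$. We may assume $x_1\ge1$. At such a state, $x_2+x_3\ge5Q\ge n/2$ and $x_1\le18n$. Put $\Gamma=H(x)/20$ and $C=C(x)$. For large $n$ we have $C/\Gamma\le20c$.

Choose a nonempty class $j\in\{2,3\}$, and let $q=\sigma(\cdot|x)$. Define $\hat q$ by sampling from $q$ and, when class 1 is selected, replacing it by $j$ with probability $1/2$. This operation preserves product form. By Lemma 2, it lowers the first term of (3.3) by at least $\Gamma\sigma_1/2$. There are four cases.

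- If $C=0$, optimality of $q$ gives $\sigma_1=0$.
- If $D=\mathrm{TV}$, the divergence rises by at most $\sigma_1/2$. Since $C<\Gamma$, again $\sigma_1=0$.
- If $D=\mathrm{KL}(\pi\|q)$ and $C>0$, the divergence is finite at the minimizer. It rises by at most $\log2$, because $\hat q\ge q/2$. Hence $\sigma_1\le2(\log2)\,C/\Gamma$.
- If $D=\mathrm{KL}(q\|\pi)$ and $C>0$, the unique minimizer is proportional to $\pi(a|x)e^{-A(x,a)/C}$. This is a product distribution, because $A$ is additive over stations. Hence $\sigma_1\le x_1e^{-\Gamma/C}/(x_2+x_3)\le36e^{-\Gamma/C}$.

In each case $\sigma_1\le2\cdot10^{-6}$. Lemma 3 completes the proof. $\square$

*Proof of Theorem 2.* Use the network of Section 4.1, and let $\sigma$ be the mixture. Before $\tau$ we have $Q>0$, so one of the classes $2,3,4$ is nonempty. By Lemma 2, the greedy policy does not select class 1. It does not select class 4 either when $x_2+x_3>0$. Thus
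$$\sigma_1\le\pi_1\le\min\{1,\ 18n/x_4\},\qquad\sigma_4\le1-\theta\quad\text{when }x_2+x_3>0.$$

If $x_4<Mn/20$, class 4 contributes less than $n/10$ to $Q$, and so $x_2+x_3>0$. The drift of $X_4$ is then at least $\lambda_4-(1-\theta)M=\theta M/2$. Look back to the last time at which $X_4\ge Mn/20$, or to time 0 if there is none. This gives
$$X_4(t)\ge\min\{\theta Mt/2,\ Mn/20\}-o(n),\qquad t<\tau.$$
For large $n$, it follows that $X_4(t)\ge\theta\sqrt M\,n/3$ whenever $n/\sqrt M\le t<\tau$. By (4.1), $T_n\le17n/\theta$. Therefore
$$\int_0^\tau\sigma_1\,dt\le\frac n{\sqrt M}+\frac{17n}\theta\cdot\frac{54}{\theta\sqrt M}\le\frac{919\,n}{\theta^2\sqrt M}<10^{-5}n.$$
Lemma 3 completes the proof. $\square$

*Proof of Corollary 1.* Write $v=\int_0^\infty e^{-\gamma t}P_tg\,dt$.

(a) By symmetry we may assume $|x|_1\ge|x|/2$. Lemma 1 and (6.9) give, for every nonempty class,
$$|I_jv(x)|\le K_0H_\beta+\mu_3\int_{|x|/(8\nu)}^\infty(1+\nu t)e^{-\gamma t}\,dt\le2K_0H_\beta$$
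outside a finite set of states. There, the range of $A(x,\cdot)$ has length at most $8K_0H_\beta$. Since $A(x,\cdot)$ has mean zero under $\pi$,
$$\sum_aq(a)A(x,a)\ge-8K_0H_\beta\,\mathrm{TV}\big(q,\pi(\cdot|x)\big).$$
If $C\ge9K_0H_\beta$, then $\pi(\cdot|x)$ is the unique minimizer of (3.3) at these states. So $\sigma=\pi$ outside a finite set, and $G_\sigma h\le\eta-g$ for some finite $\eta$. Now apply (6.3).

(b) Put $\bar v=v-\eta_\pi/\gamma$. By Lemma 4, $\|\bar v\|_{L^2(\psi)}$ is bounded uniformly in $\beta$. We also have
$$|A(x,a)|\le\sum_{j:\,x_j\ge1}|I_j\bar v(x)|.$$
For $y=x-e_j+e_k$, (6.1) shows that $\psi(x)$ is at most a constant times $(1+|y|)\psi(y)$. Cauchy–Schwarz now gives a constant $K_3$, independent of $\beta$, with $\mathbb E_\psi\max_a|A(x,a)|\le K_3$. In particular $|\mathcal L|\le K_3$.

The constrained problem is convex, and $\pi$ satisfies its constraint strictly. A minimizer $\sigma$ therefore has a Lagrange multiplier $C\ge0$. That is, $\sigma$ minimizes (3.4) and $C\bar D(\sigma)=Cr$. Comparison with $\pi$ gives $\mathcal L(\sigma)+Cr\le0$, so $C\le K_3/r$. If $r\ge K_3/(cH_\beta)$, then $\sigma$ is a $C$-step with $C\le cH_\beta$, and Theorem 1 applies. $\square$

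*Proof of Theorem 3.* Fix $x$. Up to an additive constant, $h-v_x$ equals
$$f=\int_{T(x)}^\infty(P_tg-\eta_\pi)\,dt.$$
By Lemma 4, we can choose $K$ so that $|f(y)|\le\varepsilon/(2\nu)$ whenever $|y|\le|x|$. Then $|I_jf(x)|\le\varepsilon\mu_j/\nu$.

Let $\sigma$ be a $C$-step, and abbreviate $\mathrm{TV}=\mathrm{TV}(\sigma(\cdot|x),\pi(\cdot|x))$. Since $|\sigma_j-\pi_j|\le\mathrm{TV}$, equation (2.1) gives $|(G_\sigma-G_\pi)f(x)|\le\varepsilon\,\mathrm{TV}$. Therefore
$$G_\sigma h(x)\le\eta_\pi-g(x)+\sum_a\sigma(a|x)A(x,a)+\varepsilon\,\mathrm{TV}.$$

The objective (3.3) is zero at $q=\pi(\cdot|x)$, so the sum over $a$ is at most minus the penalty. This gives $G_\sigma h\le\eta_\pi+\varepsilon-g$ in general. It gives $G_\sigma h\le\eta_\pi-g$ when $D=\mathrm{TV}$ and $C(x)\ge\varepsilon$. Both inequalities hold for $\pi$ and are preserved under mixing. Now apply (6.3). $\square$

The undiscounted advantage function is $(G_a-G_\pi)h$. For it, the same proof applies with $f=0$ and gives $\eta_\sigma\le\eta_\pi$ for every $C$-step.
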